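\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate,1]{itemsep=0ex,label={\rm(\alph*)},leftmargin=*}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\PP{\mathbb P}
\def\la{\langle}
\def\ra{\rangle}
\def\epsilon{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\wid}{wd}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\er}{er}
\DeclareMathOperator{\co}{co}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\title{Sparse Lagrange Multipliers and Random Constraints with Applications to Optimal Learning for the Constrained Support Vector Machine}
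\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract.} In this paper, we determine how many examples are needed to learn a separating hyperplane whose weight vector must lie in a prescribed closed convex set $\Theta$ of a Hilbert space. For every $\Theta$, bounded or not, and with no constraint qualification, a convex combination of constrained support vector machine (SVM) solutions on subsamples has error $O((d+\ln(1/\delta))/m)$ with probability $1-\delta$. Here $m$ is the sample size and $d$ is the fat-shattering dimension of $\Theta-\Theta$ at a fixed scale. For symmetric $\Theta$ and data in a ball, no method does better, even if it may ignore the constraint. The constrained SVM itself can be worse by a factor $\ln(m/d)$. The proof rests on a sparsification lemma for Lagrange multipliers and on a dimension-free Helly-type theorem for random constraints.

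\section{Introduction}

The number of examples needed by the support vector machine has been studied since the work of Vapnik and Chervonenkis in the 1970s, but sharp answers are recent. Suppose that the data have norm at most $R$ and are separated with unit margin by a vector $u$. Bousquet, Hanneke, Moran and Zhivotovskiy \cite{BHMZ} proved that, with probability $1-\delta$, the hard-margin SVM trained on $m$ examples in $\R^n$ has error $O((n+\ln(1/\delta))/m)$. Hanneke and Kontorovich \cite{HK} obtained the same bound in Hilbert spaces with $R^2\|u\|^2$ in place of $n$. Motivated by the projection step of \emph{Pegasos} \cite{Pegasos}, Nam, Sandine and Tran-Dinh \cite{NST} proposed to regularize the SVM by an arbitrary closed convex constraint $w\in\Theta$, and they developed duality theory and algorithms for this model. This raises a statistical question. \emph{How much does a given constraint help, and can the full benefit be obtained by a weight vector that satisfies the constraint?}

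The fat-shattering dimension \cite{KS} bounds the error of all large-margin separators up to logarithmic factors \cite{SBWA}. These factors can be removed by predictors that leave the class, such as aggregated one-inclusion rules \cite{ACSZ} or, in boosting, majorities of large-margin votes \cite{CLZ}. Such predictors are not hyperplanes with weight vector in $\Theta$. For general classes, a logarithmic loss is unavoidable if the output must stay in the class \cite{BHMZ}. The two sharp SVM bounds rely on special structure. The first counts support constraints, as in \cite{Clarkson,CG}, and so depends on the linear dimension. The second uses the identity $\sum_i\lambda_i=\|w\|^2$ for the Lagrange multipliers, which fails under a general constraint. We prove that convexity alone suffices: for \emph{every} closed convex $\Theta$, one can learn a vector $\hat w\in\Theta$ with
\begin{equation}\label{intro}
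\mbox{error of }\hat w\;\le\; C\,\frac{d+\ln(2/\delta)}{m}.
\end{equation}
Here $C$ is an absolute constant, and $d$ is the fat-shattering dimension of $\Theta-\Theta$ at scale $1/100$, with $\Theta$ cut down to the ball of radius $\|u\|$. This $d$ is at most a constant multiple of both $n$ and $R^2\|u\|^2$, and it can be much smaller than either.

The first part of the paper concerns convex systems with randomly sampled constraints. We show that a vector of Lagrange multipliers can be replaced by one with $O(d)$ nonzero entries if the constraints are shifted by a constant. We then prove a Helly-type theorem (Theorem \ref{helly}). If a random sample of about $m$ constraints is feasible with probability $p$, then one point satisfies, up to a constant shift, all but a fraction $O((d+1+\ln(1/p))/m)$ of the constraints.

The second part applies this theorem to the constrained SVM. We prove \eqref{intro} in Theorem \ref{main}, our main result, and its optimality in Corollary \ref{minimax}. We also show that the constrained SVM, unlike the classical one, does not attain \eqref{intro}. Our results concern sample complexity only. The learning rule is not computationally efficient, and the constants are large.

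Section 2 collects tools from convex geometry and probability. Section 3 treats sparse multipliers and the Helly-type theorem. Section 4 contains the applications to the constrained SVM.

Throughout the paper, $\mathcal H$ is a real separable Hilbert space, $B'(a;r)$ is a closed ball, and $\co$ denotes the convex hull. The letters $C$ and $c$ stand for positive absolute constants that may change from line to line. For finite sets $J\subset Z$, the coordinate projection from $\R^Z$ to $\R^J$ is $\pi_J$, and $\Delta(J)$ is the set of probability vectors supported in $J$. We write $\vol_J(K)$ for the Lebesgue measure of $\pi_JK$, with $\vol_\emptyset(K)=1$. Real numbers are identified with constant functions.

\section{Mathematical Tools from Convex Geometry and Probability}

In this section, we introduce the shattering dimension and relate it to volumes and to Poisson samples. We refer to \cite{Schneider,LP} for background.

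\subsection{Basic definitions and preliminaries}

Let $K$ be a nonempty convex set of real functions on a set $Z$, and let $t>0$. A finite set $J\subset Z$ is \emph{$t$-shattered} by $K$ if for every $\epsilon\in\{-1,1\}^J$ there are $v,v'\in K$ such that
\[
\epsilon_z\big(v(z)-v'(z)\big)\ge t\quad\mbox{for all }z\in J.
\]
The supremum of $|J|$ over such sets is denoted by $\dim_t(K)$. This is the fat-shattering dimension of $K-K$. It increases with $K$ and is invariant under translations. If $\pi_JK$ contains a cube $a+[0,t]^J$, then $|J|\le\dim_t(K)$.

For finite $Z$ and compact $K$, put $h_K(a)=\max_{v\in K}\la a,v\ra$ and $\wid_K(a)=h_K(a)+h_K(-a)$. By convex separation,
\begin{equation}\label{dual}
\begin{aligned}
J\mbox{ is $t$-shattered}&\iff \wid_K(a)\ge t\|a\|_1\mbox{ for all }a\in\R^J\\
&\iff[-t,t]^J\subset\pi_J(K-K).
\end{aligned}
\end{equation}

We need two classical inequalities. Part (a) is from \cite{RS58}. Part (b) combines the Blaschke--Santal\'o and difference body inequalities (see \cite{Schneider}) with the theorem of Bourgain and Milman \cite{BM}.

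\begin{Theorem}\label{classical}
{\rm(a)} If $I\cap J=\emptyset$ and $D=-D$ is a compact convex subset of $\R^{I\cup J}$, then
\[
\vol_I(D)\,\vol_J(D\cap\ker\pi_I)\le\binom{|I|+|J|}{|J|}\vol(D).
\]
{\rm(b)} Let $Y\subset\R^j$ be compact and convex with nonempty interior, let $Y^*=\{a\mid\wid_Y(a)\le1\}$, and let $b_j$ be the volume of the Euclidean unit ball. Then $c^jb_j^2\le\vol(Y)\vol(Y^*)\le b_j^2$.
\end{Theorem}

\subsection{Volumes and fibers}

The following lemma is an elementary variant of a theorem of Vershynin \cite{Ver}.

\begin{Lemma}\label{cubes}
For every nonempty compact convex set $M\subset\R^I$ and every $t>0$,
\[
\vol_I(M)\le\sum_{J\subset I,\ |J|\le\dim_t(M)}t^{|I|-|J|}\vol_J(M).
\]
\end{Lemma}
\begin{proof}
A chord of length $l$ satisfies $l\le t+\max\{0,l-t\}$. Integrating over the chords parallel to $e_i$ gives
\[
\vol_I(M)\le t\,\vol_{I\setminus\{i\}}(M)+\vol_I\big(M\cap(M-te_i)\big).
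\]
Apply this inequality to the two new convex sets with the next coordinate, and continue through all coordinates. We obtain $\vol_I(M)\le\sum_Jt^{|I|-|J|}\vol_J(M_J)$, where the sum runs over nonempty sets $M_J\subset\R^J$ with $M_J+[0,t]^J\subset\pi_JM$. Each such $J$ has at most $\dim_t(M)$ elements.
\end{proof}

The dimension $\dim_t(K)$ may stay constant over an arbitrarily long range of $t$, as it does for a large Euclidean ball. The next lemma shows that it decays once a few coordinates are fixed.

\begin{Lemma}\label{fibers}
Let $Z$ be finite, and let $K\subset\R^Z$ be compact and convex with $\dim_1(K)\le d$. Then there is $I\subset Z$ with $|I|\le2d$ and $\vol_I(K)>0$ such that every nonempty fiber $F=\{v\in K\mid\pi_Iv=y\}$ satisfies
\[
\dim_t(F)\le44d/t\quad\mbox{for all }t\ge1.
\]
\end{Lemma}
\begin{proof}
Put $D=K-K$, so that $\dim_2(D)\le d$. Choose $I$ maximizing $8^{-|I|}\vol_I(D)$. The maximum is at least $1$, and hence $\vol_I(K)>0$. Lemma \ref{cubes} with $t=2$ and the choice of $I$ yield
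\[
1\le\sum_{J\subset I,\ |J|\le d}4^{|J|-|I|}\le2^{|I|}4^{d-|I|},
\]
so $|I|\le2d$. Suppose that a set $J$ of size $k\ge1$ is $t$-shattered by $F$. Then $J\cap I=\emptyset$. Since $F-F\subset D\cap\ker\pi_I$, Theorem \ref{classical}(a) and \eqref{dual} give
\[
(2t)^k\vol_I(D)\le\binom{|I|+k}{k}\vol_{I\cup J}(D)\le\big(8e(1+2d/k)\big)^k\vol_I(D).
\]
For $t\ge22$ this implies $k\le16ed/t\le44d/t$. For $1\le t\le22$ we use $k\le d$.
\end{proof}

\subsection{Poisson samples}

A \emph{configuration} is a finite multiset of points of a measurable space $Z$. We write $\xi\subset G$ if all points of $\xi$ lie in $G$. For a finite measure $\mu$, the law of the Poisson process with intensity $\mu$ is $\Poi(\mu)$.

Let $\mathcal C$ be a family of pairs $(G,B)$ of disjoint subsets of $Z$. It \emph{shatters} $J$ if for each $J'\subset J$ some pair satisfies $J'\subset B$ and $J\setminus J'\subset G$. The pairs $(\{v\ge0\},\{v\le-t\})$ with $v\in K$ shatter at most $\dim_t(K)$ points, as one sees by subtracting the functions chosen for $J'$ and $J\setminus J'$.

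Part (a) below uses a Poisson form of the ghost-sample identity in \cite{HK}. Parts (b) and (c) adapt to pairs of sets the overlap bound of Rawal and Zhivotovskiy \cite{RZ}, which builds on \cite{AHLZ}. We follow their method and include the proof.

\begin{Lemma}\label{poisson}
Suppose that $\mathcal C$ shatters at most $k$ points, and let $\xi\sim\Poi(\mu)$. On an event $E$, let $(G(\xi),B(\xi))\in\mathcal C$ be chosen measurably with $\xi\subset G(\xi)$. Put $B(\xi)=\emptyset$ outside $E$. Then the following hold:
\begin{enumerate}
\item $\E\big[1_E\,e^{\mu(B(\xi)\cap U)}\big]\le\theta^{-k}e^{\theta\mu(U)}$ for all measurable $U$ and $0<\theta\le1$.
\item If $p=\PP(E)>0$ and $q(z)=\PP(z\in B(\xi)\mid E)$, then $\int q^{3/2}d\mu\le6\ln(1/p)+17k$.
\item If $\xi'$ is an independent copy of $\xi$, then $\E\exp\big(\mu(B(\xi)\cap B(\xi'))/100\big)\le2e^k$.
\end{enumerate}
\end{Lemma}
\begin{proof}
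(a) Let $N$ be the number of points of $\xi$ in $U$. Expand the exponential and apply the multivariate Mecke equation \cite[Chapter 4]{LP}. The left side becomes the expected number of subsets $S$ of these $N$ points such that $\xi-S\in E$ and $S\subset B(\xi-S)$. These subsets form a set system of VC dimension at most $k$. By the Sauer--Shelah lemma, their number is at most $\sum_{j\le k}\binom Nj\le\theta^{-k}(1+\theta)^N$. Finally, $\E(1+\theta)^N=e^{\theta\mu(U)}$.

(b) Take $U=\{q>\tau\}$ and $\theta=\tau/2$, where $0<\tau<1$. Part (a) and Jensen's inequality give
\[
\tau\mu(U)\le\int_Uq\,d\mu\le\ln(1/p)+k\ln(2/\tau)+\tau\mu(U)/2.
\]
Hence $\int q^{3/2}d\mu\le3\int_0^1\tau^{-1/2}\big(\ln(1/p)+k\ln(2/\tau)\big)d\tau$, which implies (b).

(c) Fix an integer $\ell\ge1$. Put $p_0=\PP(E)$ and $p_j=\PP(z_1,\ldots,z_j\in B(\xi))$. Apply (b) to the event defining $p_{j-1}$, and use $\ln(1/p)\le2\ell p^{-1/(2\ell)}$. For $a\ge3/2$ we get
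\[
\int p_j^a\,d\mu(z_j)\le p_{j-1}^a\big(6\ln(1/p_{j-1})+17k\big)\le17(\ell+k)\,p_{j-1}^{a-1/(2\ell)}.
\]
Starting with $a=2$ and integrating in $z_\ell,\ldots,z_1$ gives
\[
\E\,\mu(B(\xi)\cap B(\xi'))^\ell=\int p_\ell^2\,d\mu^\ell\le17^\ell(\ell+k)^\ell\le\ell!\,(17e)^\ell e^k.
\]
Since $17e/100<1/2$, summing the exponential series completes the proof.
\end{proof}

\section{Sparse Lagrange Multipliers and Random Constraints}

\subsection{Problem statement and motivation}

In this section, $Z$ is a finite set, $\mu$ is a finite measure on $Z$, and $K\subset\R^Z$ is a nonempty compact convex set. Discarding null points, we assume that $\mu(z)>0$ for all $z$. Consider the possibly inconsistent system
\begin{equation}\label{system}
v\in K,\qquad v(z)\ge0\ \mbox{ for all }z\in Z.
\end{equation}
A configuration $\xi$ is \emph{feasible} for $K$ if some $v\in K$ is nonnegative on $\xi$. Assuming that $\xi\sim\Poi(\mu)$ is feasible with a probability that is not too small, we look for one $v\in K$ that nearly satisfies \eqref{system} outside a set of small measure.

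When $K$ has small affine dimension, results of this type follow by counting support constraints; see \cite{Clarkson,CG}, and see \cite{HLO} for a dual form involving Tukey depth. We assume only that $\dim_1(K)$ is small. We first pass to a fiber, which removes the part of $K$ that behaves like a subspace. On the fiber, we then reduce the violations gradually.

\subsection{Sparse multipliers and the choice of a fiber}

The lemma below takes the place of Carath\'eodory's theorem. Its error does not depend on the diameter of $K$.

\begin{Lemma}\label{sparse}
Let $d\ge1$ be an integer with $\dim_1(K)\le d$. For every $\lambda\in\R^Z_+$ there is $\lambda'\in\R^Z_+$ with $\supp\lambda'\subset\supp\lambda$, $|\supp\lambda'|\le48d$ and $\|\lambda'\|_1=\|\lambda\|_1$ such that
\[
\la\lambda',v\ra\le\la\lambda,v\ra+21\|\lambda\|_1\quad\mbox{for all }v\in K.
\]
\end{Lemma}
\begin{proof}
Put $k=48d$ and $\widehat K=\{v+r\mid v\in K,\ r\in\R\}$.\\[1ex]
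{\bf Step 1}: $\dim_1(\widehat K)\le3d$. If $J$ is $1$-shattered by $\widehat K$, then $\wid_K(a)\ge\|a\|_1$ for all $a\in\R^J$ with zero sum. Suppose that $|J|\ge2d+2$. By \eqref{dual}, there are $a_1,a_2\in\R^J$ with disjoint supports and $\wid_K(a_i)<\|a_i\|_1$. Some nontrivial linear combination $a$ of them has zero sum. Since $\wid_K$ is a seminorm, $\wid_K(a)<\|a\|_1$, a contradiction.\\[1ex]
{\bf Step 2}: For every $\nu\in\Delta(Z)$ there are $\nu_1,\nu_2\in\Delta(\supp\nu)$ such that
\begin{equation}\label{half}
|\supp\nu_1|\le k\quad\mbox{and}\quad h_K\big(\tfrac12\nu_1+\tfrac12\nu_2-\nu\big)\le\tfrac12.
\end{equation}
Let $\xi\sim\Poi(24d\nu)$. By Lemma \ref{poisson}(a) with $\theta=1/4$, the probability that some $v\in\widehat K$ is nonnegative on $\xi$ and has $\nu(v\le-1)>1/2$ is at most $4^{3d}e^{-6d}<1/2$. Also $\PP(|\xi|>k)\le1/2$. Fix a realization $\xi\subset\supp\nu$ avoiding both events; it is necessarily nonempty. For $v\in K$, considering $v-\min_\xi v$ shows that
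\[
\la\nu,v\ra\ge\tfrac12\big(\min\nolimits_\xi v-1\big)+\tfrac12\min\nolimits_{\supp\nu}v.
\]
The minimax theorem now gives \eqref{half} with $\nu_1$ supported on $\xi$.\\[1ex]
{\bf Step 3}: If $\nu\in\Delta(J)$ and $|J|\le2k$, then some $\nu'\in\Delta(J)$ has $|\supp\nu'|\le k$ and $h_K(\nu'-\nu)\le10$. Let $b$ be uniformly distributed in $[0,10]^J$. Given $J'\subset J$ of size $k$, apply Lemma \ref{cubes} to $\pi_{J'}\widehat K\cap[-10,0]^{J'}$. It shows that $-\pi_{J'}b\in\pi_{J'}\widehat K$ with probability at most $2^k10^{3d-k}$. There are at most $4^k$ sets $J'$, and $8^k10^{3d-k}<1$. Thus we can fix $b$ for which this inclusion holds for no $J'$. Let $(\nu',v)$ be a saddle point of the problem
\[
\min_{\nu'\in\Delta(J)}\max_{v\in K}\,\la\nu'-\nu,v+b\ra.
\]
The value is nonpositive, so $h_K(\nu'-\nu)\le\la\nu-\nu',b\ra\le10$. Moreover, $v+b$ is constant on $\supp\nu'$, so $|\supp\nu'|<k$ by the choice of $b$.\\[1ex]
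{\bf Step 4}: Let $r$ be the least constant such that every $\nu\in\Delta(Z)$ admits $\nu'\in\Delta(\supp\nu)$ with $|\supp\nu'|\le k$ and $h_K(\nu'-\nu)\le r$. It exists and is finite by compactness. Given $\nu$, use \eqref{half}, replace $\nu_2$ by such an approximation $\nu_2'$, and apply Step 3 to $\frac12(\nu_1+\nu_2')$. Since $h_K$ is sublinear, $r\le\frac12+\frac r2+10$. Hence $r\le21$, and the lemma follows by homogeneity.
\end{proof}

Combining sparse multipliers with volume duality, we now find a single fiber that serves many samples.

\begin{Proposition}\label{pin}
Let $d\ge1$ be an integer with $\dim_1(K)\le d$, and suppose that $\xi\sim\Poi(\mu)$ is feasible for $K$ with probability at least $e^{-d}$. Then there is a compact convex set $F\subset K$ such that:
\begin{enumerate}
\item $\dim_t(F)\le44d/t$ for all $t\ge1$,
\item a $\Poi(\mu/2)$ configuration is feasible for $F+42$ with probability at least $e^{-Cd}$.
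\end{enumerate}
\end{Proposition}
\begin{proof}
Take $I$ from Lemma \ref{fibers}. If $I=\emptyset$, let $F=K$. Otherwise, define
\[
Y(\xi)=\pi_I\{v\in K\mid v\ge-42\mbox{ on }\xi\}.
\]
If $\xi$ is feasible, then $Y(\xi)$ contains a small homothetic copy of $\pi_IK$ and so has nonempty interior. Split $\xi=\xi_1+\xi_2$ by independent fair coin tosses. Then $\xi_1$ and $\xi_2$ are independent with law $\Poi(\mu/2)$.

Condition on a feasible $\xi$, and let $u\in K$ be nonnegative on $\xi$. Fix $a\in\R^I$. The point $u$ satisfies the Slater condition for the program defining $h_{Y(\xi)}(a)$. By the method of Lagrange multipliers (see, e.g., \cite[Section 3]{NST}), there is $\lambda\ge0$ supported on $\xi$ such that
\[
\la a,\pi_Iv\ra+\la\lambda,v+42\ra\le h_{Y(\xi)}(a)\quad\mbox{for all }v\in K.
\]
Lemma \ref{sparse} gives $\lambda'$ with $\la\lambda',v+21\ra\le\la\lambda,v+42\ra$ on $K$. Suppose that $\xi_1$ contains $\supp\lambda'$. If $v\in K$ and $v\ge-42$ on $\xi_1$, then $\bar v=\frac12(u+v)\ge-21$ on $\xi_1$, and thus $\la a,\pi_I\bar v\ra\le h_{Y(\xi)}(a)$. Using this for both $a$ and $-a$, we obtain
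\[
\PP\big(\wid_{Y(\xi_1)}(a)\le2\wid_{Y(\xi)}(a)\;\big|\;\xi\big)\ge2^{-96d}.
\]
Hence each point of $\frac12Y(\xi)^*$ lies in $Y(\xi_1)^*$ with conditional probability at least $2^{-96d}$. Theorem \ref{classical}(b), Fubini's theorem and $|I|\le2d$ yield
\[
\E\Big[\frac{\vol Y(\xi)}{\vol Y(\xi_1)}\;\Big|\;\xi\Big]\ge c^{|I|}\,\E\Big[\frac{\vol Y(\xi_1)^*}{\vol Y(\xi)^*}\;\Big|\;\xi\Big]\ge e^{-Cd}.
\]

Now draw $y$ uniformly from $Y(\xi_1)$ if $\xi_1$ is feasible, and put $y=0$ otherwise. Since $Y(\xi)\subset Y(\xi_1)\cap Y(\xi_2)$, we have $\PP(y\in Y(\xi_2))\ge e^{-d}e^{-Cd}$. As $y$ is independent of $\xi_2$, this bound holds for some fixed $y$. The fiber over that point has the required properties.
\end{proof}

\subsection{Stable families of configurations}

On a fiber, we will modify the family of feasible configurations many times. We need a measure of its size for which the losses at different steps add up. We use stability under resampling for this purpose.

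Write $\PP_s=\Poi(s\mu)$, and let $\|\cdot\|_s$ be the norm of $L^2(\PP_s)$. For a bounded function $f$ of configurations, put $T_hf(\xi)=\E f(\xi+\zeta)$, where $\zeta\sim\PP_h$. A family of configurations is \emph{hereditary} if it is closed under removing points.

\begin{Definition}
A hereditary family $\mathcal E$ is \emph{$(s,\sigma)$-stable} if there is a bounded nonzero function $f\ge0$, vanishing outside $\mathcal E$, such that
\begin{equation}\label{stable}
\|T_{s-r}f\|_r^2\ge(r/s)^\sigma\|f\|_s^2
\end{equation}
for all $0<r<s$. We call $f$ a \emph{witness}.
\end{Definition}

\begin{Lemma}\label{facts}
Let $\mathcal E$ be hereditary. Then the following hold:
\begin{enumerate}
\item If a bounded nonzero $f\ge0$ vanishes outside $\mathcal E$ and satisfies \eqref{stable} for one $r\in(0,s)$, then $\mathcal E$ is $(r,\sigma)$-stable with witness $T_{s-r}f$.
\item If $\PP_s(\mathcal E)\ge e^{-\sigma}$, then $\mathcal E$ is $(s/e,\sigma)$-stable.
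\item If $\mathcal E$ is $(s,\sigma)$-stable, then $\PP_{s/2}(\mathcal E)\ge2^{-\sigma}$. In particular, $\sigma\ge0$.
\end{enumerate}
\end{Lemma}
\begin{proof}
(a) Put $D_zf(\xi)=f(\xi+z)-f(\xi)$. The Fock space formula \cite[Chapter 18]{LP}, applied to $T_{s-r}f$ under $\PP_r$, reads
\[
\|T_{s-r}f\|_r^2=\sum_{j\ge0}\frac{r^j}{j!}\int\Big(\int D_{z_1}\cdots D_{z_j}f\,d\PP_s\Big)^2d\mu^j.
\]
The coefficients are nonnegative and independent of $r$, so $\ln\|T_{s-r}f\|_r^2$ is convex in $\ln r$. By assumption, its chord over $[\ln r,\ln s]$ has slope at most $\sigma$. Hence so does its chord over $[\ln r',\ln r]$ for every $r'<r$. The function $T_{s-r}f$ vanishes outside $\mathcal E$ because $\mathcal E$ is hereditary.

(b) For $f=1_{\mathcal E}$ we have $\|T_{s-r}f\|_r^2\ge\PP_s(\mathcal E)^2\ge e^{-\sigma}\|f\|_s^2$. Apply (a) with $r=s/e$.

(c) Since $\xi+\zeta\in\mathcal E$ implies $\zeta\in\mathcal E$, the Cauchy--Schwarz inequality gives $(T_{s/2}f)^2\le\PP_{s/2}(\mathcal E)\,T_{s/2}(f^2)$. Integrate and use \eqref{stable} with $r=s/2$.
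\end{proof}

In the rest of this subsection, we assume that
\begin{equation}\label{decay}
d\ge1\quad\mbox{and}\quad\dim_t(K)\le d/t\ \mbox{ for all }t\ge1.
\end{equation}
For $v\in K$, let $\phi_v=\max\{0,-1-v\}$, which is convex in $v$. For $A\subset Z$, put $|\phi|_A^2=\sum_{z\notin A}\mu(z)\phi(z)^2$. We call $\mathcal E$ \emph{$(A,L)$-solvable} if every $\xi\in\mathcal E$ admits $v_\xi\in K$ with
\[
v_\xi\ge0\mbox{ on }\xi\quad\mbox{and}\quad|\phi_{v_\xi}|_A^2\le Ld.
\]

The next lemma is the main step. We resample a small part of the configuration. If the violations move, averaging reduces them. If they stay in place, we locate them by conditioning on a few of them, and we add their location to $A$. The averaging is a form of bagging \cite{Breiman}, and the dichotomy resembles that of the spread method \cite{ALWZ}.

\begin{Lemma}\label{step}
There is an absolute constant $\beta_0$ with the following property. Assume \eqref{decay}, and let
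\[
\beta\ge\beta_0,\qquad L=\beta^{24}\le58d^2,\qquad1/20\le s\le1,\qquad\sigma\le3d.
\]
Let $\mathcal E$ be $(s,\sigma)$-stable and $(A,L)$-solvable. Then one of the following holds for some $s'\in[se^{-2/\beta^2},s]$:
\begin{enumerate}
\item $\mathcal E$ is $(s',\sigma-d/\beta)$-stable.
\item There are $A'\subset Z\setminus A$ and a family $\mathcal E'\subset\mathcal E$ that is $(s',\sigma+3d/\beta)$-stable and $(A\cup A',0.99L)$-solvable. Moreover, $\mathcal E'$ is contained in an event $\mathcal B$ that depends only on the points in $A'$ and satisfies
\begin{equation}\label{core}
\PP_h(\mathcal B)\le\exp\big(3d/\beta-h\mu(A')/2\big)\quad\mbox{for }0<h\le1.
\end{equation}
\end{enumerate}
\end{Lemma}
\begin{proof}
We use freely that $\beta$ is large and that $d\ge\beta^{12}/8$. Put
\[
\eta=\beta^{-2},\qquad\kappa=d\beta^{-3},\qquad s_1=se^{-\eta},\qquad s_2=se^{-2\eta},
\]
so that $\kappa/\eta=d/\beta$. Write $T=T_{s-s_1}$ and $T'=T_{s_1-s_2}$. Take a witness $f$ with $\|f\|_s=1$, and let $N=\|Tf\|_{s_1}^2$. By \eqref{stable} and Lemma \ref{facts}(a),
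\begin{equation}\label{NN}
N\ge e^{-\eta\sigma}\quad\mbox{and}\quad\|T'Tf\|_{s_2}^2\ge e^{-\eta\sigma}N.
\end{equation}
Whenever $Tf(\xi)>0$, define
\[
\bar v_\xi=\frac{\E[f(\xi+\zeta)\,v_{\xi+\zeta}]}{Tf(\xi)},\qquad\zeta\sim\PP_{s-s_1}.
\]
Then $\bar v_\xi\in K$ and $\bar v_\xi\ge0$ on $\xi$. Write $Tf=g_1+g_2$, where $g_1=Tf$ at those $\xi$ for which $|\phi_{\bar v_\xi}|_A^2\le0.99Ld$, and $g_1=0$ elsewhere. By \eqref{NN} and the triangle inequality,
\begin{equation}\label{either}
\|T'g_i\|_{s_2}^2\ge e^{-\eta\sigma}N/4
\end{equation}
for $i=1$ or $i=2$. We consider three cases.\\[1ex]
{\bf Case 1}: \eqref{either} holds for $i=1$. Let $\mathcal E'$ be the hereditary family generated by $\{g_1>0\}$. Since $\|g_1\|_{s_1}^2\le N$ and $\ln4\le3\kappa$, Lemma \ref{facts}(a) gives (b) with $s'=s_2$, $A'=\emptyset$ and $\mathcal B$ the sure event.\\[1ex]
{\bf Case 2}: \eqref{either} holds for $i=2$, and $\|g_2\|_{s_1}^2\le e^{-\kappa}N/4$. Then $\|T'g_2\|_{s_2}^2\ge e^{\kappa-\eta\sigma}\|g_2\|_{s_1}^2$, and Lemma \ref{facts}(a) gives (a) with $s'=s_2$.\\[1ex]
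{\bf Case 3}: $\|g_2\|_{s_1}^2>e^{-\kappa}N/4$. Let $\xi\sim\PP_{s_1}$ and $\zeta,\zeta'\sim\PP_{s-s_1}$ be independent, and put $W=f(\xi+\zeta)f(\xi+\zeta')$. If $W>0$, let $v=v_{\xi+\zeta}$, $v'=v_{\xi+\zeta'}$ and $\psi=\min\{\phi_v,\phi_{v'}\}$. Otherwise, let $\psi=0$. We first show that the event
\[
\Omega=\big\{|\psi|_A^2\ge0.6Ld\ \mbox{ and }\ \mu(\psi>0)\le\beta^3d\big\}
\]
satisfies
\begin{equation}\label{omega}
\E[W1_\Omega]\ge e^{-\kappa}N/16.
\end{equation}

Fix $\xi$ with $g_2(\xi)>0$, and reweight $(\zeta,\zeta')$ by the density $W/Tf(\xi)^2$. Then $v$ and $v'$ are independent with mean $\bar v_\xi$. By Jensen's inequality, the inner product $\la\phi_v,\phi_{v'}\ra_A$ associated with $|\cdot|_A$ has mean at least $|\phi_{\bar v_\xi}|_A^2>0.99Ld$. It never exceeds $Ld$, so it is at least $0.98Ld$ with probability at least $1/2$. On that event $|\phi_v|_A\ge0.98\sqrt{Ld}$ and $|\phi_v-\phi_{v'}|_A\le0.2\sqrt{Ld}$, whence $|\psi|_A^2\ge0.78^2Ld\ge0.6Ld$. Integrating in $\xi$ gives
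\[
\E\big[W;\ |\psi|_A^2\ge0.6Ld\big]\ge\tfrac12\|g_2\|_{s_1}^2\ge e^{-\kappa}N/8.
\]
Next, $s-s_1\ge\eta/40$. Lemma \ref{poisson}(c), applied to $\zeta$ and $\zeta'$ under their original law, gives
\[
\PP\big(\mu(\psi>0)>\beta^3d\;\big|\;\xi\big)\le2e^{d-\beta d/4000}.
\]
Apply the Cauchy--Schwarz inequality conditionally on $\xi$, noting that $\E[W^2\mid\xi]^{1/2}=T(f^2)(\xi)$ has mean $1$. We get
\[
\E\big[W;\ \mu(\psi>0)>\beta^3d\big]\le\big(2e^{d-\beta d/4000}\big)^{1/2}\le e^{-d}/16\le e^{-\kappa}N/16,
\]
where we used \eqref{NN} and $\kappa+\eta\sigma\le d$. This proves \eqref{omega}.

We now locate the common violations. Let $\widehat Z$ be the finite set of pairs $(z,t)$ with $z\notin A$, $t\in\{2^j\beta^{10}\mid j=0,1,\ldots\}$ and $t\le\max_{u\in K}\phi_u(z)$. Give $(z,t)$ the mass $\omega(z,t)=\kappa t^2\mu(z)/(2Ld)$. For $u\in K$, put
\[
G_u=\{(z,t)\in\widehat Z\mid\phi_u(z)\ge t\},\qquad B_u=\{(z,t)\in\widehat Z\mid\phi_u(z)\le t/2\}.
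\]
A set shattered by the pairs $(G_u,B_u)$ has distinct first coordinates, and these form a $(\beta^{10}/2)$-shattered set. Hence its size is at most $k=2d\beta^{-10}$. The sum of $t^2$ over the levels $t\le a$ is at most $4a^2/3$, and it is at least $a^2/4$ if $a\ge\beta^{10}$. Thus $\omega(G_u)\le\kappa$ whenever $|\phi_u|_A^2\le Ld$, and on $\Omega$ we have
\[
\kappa\ge\omega(G_v\cap G_{v'})\ge\frac{\kappa}{8Ld}\big(0.6Ld-\beta^{20}\beta^3d\big)\ge\frac\kappa{16}.
\]
Call a configuration $S$ on $\widehat Z$ \emph{good} if there is $U\subset\widehat Z$ with $\omega(U)\ge\kappa/16$ such that
\begin{equation}\label{good}
u\in K,\ S\subset G_u\quad\Longrightarrow\quad\omega(U\cap B_u)\le\beta^{-5}\kappa.
\end{equation}
On $\Omega$, take $U=G_v\cap G_{v'}$ and $S\sim\Poi(\omega|_U)$. By Lemma \ref{poisson}(a) with $\theta=\beta^{-5}/2$, property \eqref{good} fails with probability at most
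\[
\exp\big(k\ln(2\beta^5)-d\beta^{-8}/2\big)\le1/2.
\]
For a configuration $S$ with multiplicities $S_i$, $i\in\widehat Z$, put $\omega_S=\prod_i\omega(i)^{S_i}/S_i!$. Then $\sum_{S\subset U}\omega_S=e^{\omega(U)}$, and $\Poi(\omega|_U)$ gives each $S\subset U$ the probability $e^{-\omega(U)}\omega_S$. Let $f_S(\xi)=f(\xi)$ if $\xi\in\mathcal E$ and $S\subset G_{v_\xi}$, and let $f_S(\xi)=0$ otherwise. Then
\[
\sum_S\omega_S\|f_S\|_s^2\le e^\kappa,\qquad
\sum_{S\ \rm good}\omega_S\|Tf_S\|_{s_1}^2=\E\Big[W\!\!\sum_{\substack{S\subset G_v\cap G_{v'}\\ S\ \rm good}}\!\!\omega_S\Big]\ge\tfrac12\E[W1_\Omega].
\]
By \eqref{omega} and \eqref{NN}, some good $S$ with $f_S\ne0$ satisfies
\[
\|Tf_S\|_{s_1}^2\ge\frac{e^{-2\kappa}N}{32}\|f_S\|_s^2\ge e^{-3\kappa-\eta\sigma}\|f_S\|_s^2.
\]
By Lemma \ref{facts}(a), the hereditary family $\mathcal E'$ generated by $\{f_S>0\}$ is $(s_1,\sigma+3d/\beta)$-stable.

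Fix a set $U$ showing that $S$ is good, and let $A'$ be the set of its first coordinates. Let $u=v_\xi$, where $f_S(\xi)>0$. By \eqref{good}, $\omega(U\setminus B_u)\ge\kappa/32$. All pairs in $U\setminus B_u$ have $t<2\phi_u(z)$, so
\[
\frac\kappa{32}\le\frac{\kappa}{2Ld}\cdot\frac{16}3\sum_{z\in A'}\mu(z)\phi_u(z)^2.
\]
The last sum therefore exceeds $Ld/100$, and $\mathcal E'$ is $(A\cup A',0.99L)$-solvable.

Finally, each $z\in A'$ with $\phi_u(z)\le\beta^{10}/2$ contributes at least $\kappa\beta^{20}\mu(z)/(2Ld)$ to $\omega(U\cap B_u)$. By \eqref{good}, these points have total measure at most $2d/\beta$. Let $\mathcal B$ consist of all $\xi$ for which some $u\in K$ is nonnegative at the points of $\xi$ in $A'$ and satisfies
\[
\mu\big(A'\cap\{u\le-\beta^{10}/2\}\big)\ge\mu(A')-2d/\beta.
\]
Then $\mathcal E'\subset\mathcal B$. Lemma \ref{poisson}(a) on the space $A'$ with $\theta=1/2$ gives $\PP_h(\mathcal B)\le2^k\exp(2d/\beta-h\mu(A')/2)$, which implies \eqref{core}. Thus (b) holds with $s'=s_1$.
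\end{proof}

\begin{Proposition}\label{onfiber}
Assume \eqref{decay}, and suppose that $\xi\sim\Poi(\mu)$ is feasible for $K$ with probability at least $e^{-d}$. Then some $v\in K$ satisfies $\mu(v<-2)\le Cd$.
\end{Proposition}
\begin{proof}
Let $A_0=\{z\mid\max_{v\in K}v(z)<0\}$. Feasible configurations avoid $A_0$, so $\mu(A_0)\le d$. Since $\dim_t(K)=0$ for $t>d$, each coordinate varies by at most $d$ over $K$. Hence $\phi_v\le d$ outside $A_0$ for all $v\in K$.

Let $\zeta\sim\PP_{1/2}$, and let $\mathcal E$ consist of all $\xi$ such that $\xi+\zeta$ is feasible with probability at least $e^{-d}/2$. This family is hereditary, and $\PP_{1/2}(\mathcal E)\ge e^{-d}/2\ge e^{-2d}$. By Lemma \ref{facts}(b), it is $(1/(2e),2d)$-stable. Given $\xi\in\mathcal E$, choose a solution for each feasible $\xi+\zeta$. Conditionally on feasibility, let $v_\xi$ be the mean of this solution, and let $q(z)$ be the probability that it is at most $-1$ at $z$. Then $\phi_{v_\xi}\le dq$ outside $A_0$. Lemma \ref{poisson}(b) for the intensity $\mu/2$ gives $\int q^2d\mu\le2(12d+17d)=58d$. Thus $\mathcal E$ is $(A_0,58d^2)$-solvable.

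Apply Lemma \ref{step} repeatedly, as long as $\beta=L^{1/24}\ge\beta_1$. The distinct values of $\beta$ form a geometric progression with ratio $0.99^{1/24}$. Choose the absolute constant $\beta_1\ge\beta_0$ so large that $\sum1/\beta\le1/8$ over these values. Alternative (b) occurs once for each value, so $\sigma$ stays below $3d$. Since $\sigma\ge0$, alternative (a) occurs at most $3\beta$ times for each value. The total decrease of $\ln s$ is therefore at most
\[
\sum(3\beta+1)\frac2{\beta^2}\le\sum\frac8\beta\le1,
\]
and $s\ge1/(2e^2)>1/20$ throughout. Thus the hypotheses of the lemma remain valid, and the process ends with a family $\mathcal E$ that is $(s,\sigma)$-stable and $(A,\beta_1^{24})$-solvable.

The events $\mathcal B$ produced along the way all contain this final family. They are independent because they depend on disjoint sets. Lemma \ref{facts}(c) and \eqref{core} give
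\[
2^{-3d}\le\PP_{s/2}(\mathcal E)\le\exp\big(d-s\mu(A\setminus A_0)/4\big),
\]
so $\mu(A)\le Cd$. For any $\xi\in\mathcal E$, the element $v=v_\xi$ satisfies $\mu(v<-2)\le\mu(A)+|\phi_v|_A^2\le Cd$.
\end{proof}

\subsection{A Helly-type theorem for random constraints}

We can now remove assumption \eqref{decay}.

\begin{Theorem}\label{helly}
There is an absolute constant $C_0$ with the following property. Let $\mu$ be a finite measure on a finite set $Z$, and let $K\subset\R^Z$ be compact and convex. If $\xi\sim\Poi(\mu)$ is feasible for $K$ with probability $p>0$, then some $v\in K$ satisfies
\[
\mu(v<-44)\le C_0\big(\dim_1(K)+1+\ln(1/p)\big).
\]
\end{Theorem}
\begin{proof}
Let $d$ be the integer part of $\dim_1(K)+1+\ln(1/p)$, and take $F$ from Proposition \ref{pin}. Apply Proposition \ref{onfiber} to the set $F+42$ and the measure $\mu/2$, with $Cd$ in place of $d$.
\end{proof}

\section{The Constrained Support Vector Machine and Its Sample Complexity}

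In this section, $\Theta\subset\mathcal H$ is a nonempty closed convex set, and $X\subset B'(0;R)$ is a Borel set, where $R>0$. The examples $(\mathbf x_i,y_i)$, $i=1,\ldots,m$, are drawn independently from an unknown distribution $P$ on $X\times\{-1,1\}$. The hard-margin constrained SVM of \cite{NST} is
\begin{equation}\label{SVM}
\left\{\begin{array}{ll}
\displaystyle\min_{w\in\mathcal H}&\frac12\|w\|^2,\\[1ex]
\mathrm{s.t.}&y_i\la\mathbf x_i,w\ra\ge1\ \mbox{ for }i=1,\ldots,m,\\[1ex]
&w\in\Theta.
\end{array}\right.
\end{equation}
We use the separability assumption
\begin{equation}\label{sep}
\exists u\in\Theta\ \mbox{ such that }\ y\la\mathbf x,u\ra\ge1\ \mbox{ $P$-almost surely}.
\end{equation}
The vector $u$ need not lie in the quasi-relative interior of $\Theta$. Put $\Theta_u=\Theta\cap B'(0;\|u\|)$. We write $\dim_t(\Theta;X)$ for the dimension of $\Theta$ viewed as a set of linear functions on $X$. For $0<\gamma\le1$, let
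\[
\er_\gamma(w)=P\big(y\la\mathbf x,w\ra\le1-\gamma\big).
\]
In particular, $\er_1(w)$ is the probability of misclassification.

\subsection{Suboptimality of the hard-margin constrained SVM}

Any $k$ points of $X$ can be given signs so that their sum has norm at most $R\sqrt k$. It follows that
\begin{equation}\label{ball}
\dim_t(B'(0;\rho);X)\le(2\rho R/t)^2.
\end{equation}
For $\Theta=\mathcal H$, the solution of \eqref{SVM} has error $O(R^2\|u\|^2/m)$ at constant confidence \cite{HK}. A constraint can destroy this rate, even under the qualification condition used in \cite{NST}.

\begin{Proposition}\label{bad}
Let $d\ge4$ and $m\ge Cd$ be integers. There are a finite-dimensional $\mathcal H$, a symmetric compact convex set $\Theta\subset B'(0;21\sqrt d)$ and a distribution $P$ with $R=2$ such that:
\begin{enumerate}
\item \eqref{sep} holds with $u$ in the relative interior of $\Theta$,
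\item with probability at least $1/2$, the solution $w^*$ of \eqref{SVM} has $\er_1(w^*)\ge c\,d\ln(m/d)/m$.
\end{enumerate}
\end{Proposition}
\begin{proof}
Let $n=\lceil\sqrt{md}\,\rceil$ and $\epsilon=10d/n\le1/4$. Write $w=(a,b,w_1,\ldots,w_n)\in\R^{n+2}$ and define
\[
\Theta=\Big\{w\;\Big|\;|a|\le1-\epsilon,\ \ \sum_{i=1}^nw_i=\sqrt d\,b,\ \ \|w\|\le21\sqrt d\Big\}.
\]
All labels equal $1$. For each $i\le n$, give mass $p$ to the point with score $a+w_i$, where $n(1-p)^m=2d$. Since $m/d$ is large, $np\le1$ and $p\ge c\ln(m/d)/m$. Give the remaining mass to the point with score $2a$. The vector $u=(1-2\epsilon,20\sqrt d,2\epsilon,\ldots,2\epsilon)$ has $\|u\|^2\le411d$ and satisfies (a).

The number $k$ of unobserved indices $i\le n$ has mean $2d$. Its variance is at most $2d$ by negative correlation, so $d\le k\le3d$ with probability at least $1/2$. Suppose that this holds. At $w^*$, every observed index has $w_i\ge1-a\ge\epsilon$. These coordinates thus have sum $\Sigma\ge(n-3d)\epsilon\ge5d$. The norm constraint is inactive because $\|w^*\|\le\|u\|$. Hence $b$ and the unobserved coordinates minimize their sum of squares subject to $\sqrt d\,b-\sum_{i\ \rm unobserved}w_i=\Sigma$. This gives $w_i=-\Sigma/(d+k)<-1$ for each unobserved $i$. All $k$ of these points are misclassified, so $\er_1(w^*)\ge dp$.
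\end{proof}

\subsection{An optimal learning rule via minimax duality}

We now describe a rule that combines the solutions of \eqref{SVM} on subsamples. Fix $\gamma\in(0,1]$ and a dense sequence in $\mathcal H$. Put $\tau=\gamma/50$, $n=m/1600$, $Z=X\cup(-X)$ and $z_i=y_i\mathbf x_i$.\\[1ex]
{\bf Step 1} (subsamples). Draw a Poisson random number $N$ with mean $m/4$. If $N>m/2$, return the solution of \eqref{SVM}. Otherwise, for each $S\subset\{1,\ldots,N\}$, let $w_S$ solve \eqref{SVM} with only the examples indexed by $S$. Let $w_S'$ be the first term of the dense sequence within distance $\tau/(4R)$ of $w_S$, and put
\[
v_S(z)=\frac{\la z,w_S'\ra-1}\tau+\frac14,\qquad B_S=\{z\in Z\mid v_S(z)<-1\}.
\]
Note that $v_S(z_i)\ge0$ for $i\in S$.\\[1ex]
{\bf Step 2} (weights). The integer parts of the bounded functions $v_S$ divide $Z$ into finitely many cells. Let $Z_0$ contain one point from each cell. For $Q\in\Delta(Z_0)$, define the convex function
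\[
\mathcal L(Q)=\ln\Big(4^{-N}\sum_{S,S'}e^{nQ(B_S\cap B_{S'})}\Big).
\]
For a probability vector $\alpha=(\alpha_S)$, put $w_\alpha=\sum_S\alpha_Sw_S$, $v_\alpha=\sum_S\alpha_Sv_S$ and $E_\alpha=\{z\in Z_0\mid v_\alpha(z)<-45\}$. Keep one $\alpha$ for each of the finitely many sets $E_\alpha$. Choose a distribution $\Pi$ on these vectors that solves
\begin{equation}\label{game}
\min_\Pi\max_{Q\in\Delta(Z_0)}\big\{n\,\E_{\alpha\sim\Pi}Q(E_\alpha)-C_0\mathcal L(Q)\big\}.
\end{equation}
{\bf Step 3} (validation). Draw $\alpha^1,\ldots,\alpha^m$ independently from $\Pi$. Let $N_j$ count the indices $i\in(m/2,m]$ with $\la z_i,w_{\alpha^j}\ra\le1-\gamma$. Return $\hat w=w_{\alpha^j}$ for the first $j$ minimizing $N_j+j$.\\[1ex]
This rule is measurable. Indeed, $w_S$ is the limit of soft-margin solutions, which depend continuously on the data. The choices in Step 2 depend only on the family $(w_S')$, which takes countably many values.

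The following theorem is our main result. The rule does not need to know $u$, $d$ or $\delta$.

\begin{Theorem}\label{main}
There is an absolute constant $C$ with the following property. Let $\Theta\subset\mathcal H$ be any nonempty closed convex set, let $0<\gamma\le1$, and assume \eqref{sep}. Put $d=\dim_{\gamma/100}(\Theta_u;X)$. Then the following hold:
\begin{enumerate}
\item Almost surely, $\hat w\in\Theta$ and $\|\hat w\|\le\|w^*\|$, where $w^*$ solves \eqref{SVM}.
\item For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\er_\gamma(\hat w)\le C\,\frac{d+\ln(2/\delta)}m.
\]
\end{enumerate}
\end{Theorem}
\begin{proof}
(a) Almost surely, $w_S\in\Theta$ and $\|w_S\|\le\|w^*\|\le\|u\|$ for all $S$. The conclusion follows by convexity.

(b) Put $\ell=\ln(5/\delta)$. We may assume that $m\ge11\ell$, since otherwise the bound is trivial. Then $\PP(N>m/2)\le(e/4)^{m/4}\le e^{-\ell}$. All vectors $w_S'$ lie in $\Theta_u+B'(0;\tau/(4R))$. Thus all functions $v_S$ lie in one fixed convex set $K^+$, and
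\[
\dim_1(K^+)\le\dim_{\tau/2}(\Theta_u;Z)=d.
\]

We first bound the value of \eqref{game} by a second moment argument, in the manner of \cite{MNSZ}. Fix the data and $Q\in\Delta(Z_0)$. For $\xi\sim\Poi(nQ)$, let
\[
M=2^{-N}\sum_Se^{nQ(B_S)}\,1_{\{\xi\text{ avoids }B_S\}}.
\]
Then $\E M=1$ and $\E M^2=e^{\mathcal L(Q)}$, so $\PP(M>0)\ge e^{-\mathcal L(Q)}$. If $M>0$, then $\xi$ is feasible for the polytope $\co\{v_S\}+1\subset\R^{Z_0}$. By Theorem \ref{helly}, some $\alpha$ satisfies $nQ(E_\alpha)\le C_0(d+1+\mathcal L(Q))$. This holds for every $Q$. The objective in \eqref{game} is linear in $\Pi$ and concave in $Q$, so the minimax theorem yields
\begin{equation}\label{value}
n\,\E_{\alpha\sim\Pi}Q(E_\alpha)\le C_0\big(d+1+\mathcal L(Q)\big)\quad\mbox{for all }Q\in\Delta(Z_0).
\end{equation}

Next, let $\bar P$ be the law of $y\mathbf x$, and let $Q_P\in\Delta(Z_0)$ give each representative the $\bar P$-measure of its cell. If $\la z,w_\alpha\ra\le1-\gamma$, then $v_\alpha(z)\le-49.5$. Since $v_\alpha$ varies by at most $1$ on each cell, $\er_\gamma(w_\alpha)\le Q_P(E_\alpha)$. Each $B_S$ is a union of cells, so $Q_P(B_S\cap B_{S'})=\bar P(B_S\cap B_{S'})$.

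To bound $\mathcal L(Q_P)$, extend the sample to an infinite sequence, so that this quantity is defined for every $N$. Let $S$ and $S'$ be independent uniform subsets of $\{1,\ldots,N\}$. The points indexed by $S\cap S'$, $S\setminus S'$ and $S'\setminus S$ form three independent Poisson processes with intensity $(m/16)\bar P=100n\bar P$. Condition on the first and apply Lemma \ref{poisson}(c) to the other two. This gives $\E e^{\mathcal L(Q_P)}\le2e^d$. By Markov's inequality and \eqref{value}, with probability at least $1-2e^{-\ell}$ we have $N\le m/2$ and
\[
\E_{\alpha\sim\Pi}\er_\gamma(w_\alpha)\le\epsilon:=C_0(2d+2+\ell)/n.
\]

Finally, we analyze Step 3 on this event. Put $r_j=\er_\gamma(w_{\alpha^j})$. Each $r_j$ is at most $2\epsilon$ with probability at least $1/2$. Hence, except with probability $e^{-\ell}$, there is a first index $j^*\le\lceil2\ell\rceil$ with $r_{j^*}\le2\epsilon$. Given the candidates, $N_j$ is binomial with parameters $m'=\lceil m/2\rceil$ and $r_j$. Thus $\E e^{N_j}\le e^{2m'r_j}$ and $\E e^{-N_j}\le e^{-m'r_j/2}$. By Markov's inequality and $\sum_{j\ge1}e^{-j}<1$, except with probability $2e^{-\ell}$ we have
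\[
N_{j^*}\le4m'\epsilon+\ell\quad\mbox{and}\quad m'r_j/2\le N_j+j+\ell\ \mbox{ for all }j.
\]
The choice of $\hat w$ now gives $m'\er_\gamma(\hat w)/2\le N_{j^*}+j^*+\ell\le4m'\epsilon+5\ell$. The total failure probability is at most $5e^{-\ell}=\delta$, which completes the proof.
\end{proof}

\begin{Remark}
The proof uses only that the vectors $w_S$ are measurable, satisfy their own margin constraints, and lie in a fixed convex set. Therefore, part (b) also holds for the regularized hard-margin SVM of \cite{NST}, whose objective is $\frac12\|w\|^2+h(w)$ with $h$ proper, convex and lower semicontinuous. In that case $u$ is taken in the domain of $h$, and $\Theta_u$ is replaced by the sublevel set of the objective at $u$.
\end{Remark}

\subsection{Optimality and examples}

Suppose that $\Theta=-\Theta$. Then $\dim_2(\Theta;X)$ is the largest number of points of $X$ on which $\Theta$ realizes every labeling with unit margin. When the data range over a ball, this number determines the sample complexity up to absolute constants.

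\begin{Corollary}\label{minimax}
Let $\Theta=-\Theta$ be closed and convex, let $X=B'(0;R)$, and suppose that $2\le d=\dim_2(\Theta;X)<\infty$. Let $0<\epsilon\le1/8$ and $0<\delta\le1/100$. Consider the number of examples needed to achieve misclassification probability at most $\epsilon$ with confidence $1-\delta$ for all $P$ satisfying \eqref{sep}. Up to absolute constant factors, it equals
\[
\frac{d+\ln(1/\delta)}\epsilon,
\]
whether the output must be a weight vector in $\Theta$ or may be an arbitrary classifier.
\end{Corollary}
\begin{proof}
Every labeling of a $2$-shattered set satisfies \eqref{sep}. The classical lower bound $c(d+\ln(1/\delta))/\epsilon$ for learning all labelings of $d$ points \cite{BEHW,EHKV} therefore applies to every method.

For the upper bound, divide a $(1/100)$-shattered set into blocks of $b=200^2$ points, discarding the remainder. In each block, choose signs such that $b^{-1/2}\sum\pm\mathbf x_j$ has norm at most $R$. The resulting points of $X$ are $2$-shattered. Hence $\dim_{1/100}(\Theta;X)\le b(d+1)$, and we apply Theorem \ref{main} with $\gamma=1$.
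\end{proof}

For a general set $X$, the same lower bound holds with $\dim_2(\Theta;X)$. Thus, for symmetric $\Theta$, the upper and lower bounds differ only by constants and by the scale at which the dimension is taken.

\begin{Example}
(a) Let $\Theta$ be arbitrary, and let $k\le\infty$ be its affine dimension. By \eqref{ball}, Theorem \ref{main} gives
\[
\er_1(\hat w)\le C\,\frac{\min\{k,\,R^2\|u\|^2\}+\ln(2/\delta)}m.
\]
Thus the rates of \cite{BHMZ,HK} can be attained inside every constraint set, including those of Proposition \ref{bad}.

(b) Let $X$ be the Euclidean unit ball of $\R^n$, and let $\Theta=\{w\mid\|w\|_1\le\rho\}$. Given $\mathbf x_1,\ldots,\mathbf x_k\in X$, let $c_i\in\R^k$ list their $i$th coordinates. Summing over nonzero $c_i$, we have $\sum_i\exp(-16/\|c_i\|^2)\le\sum_i\|c_i\|^2/16\le k/16$. Under this condition, the partial coloring theorem of Lovett and Meka \cite{LM} provides $a\in[-1,1]^k$ with $\|a\|_1\ge k/4$ and $|\la a,c_i\ra|\le16$ for all $i$. By \eqref{dual}, $\dim_t(\Theta;X)\le128\rho/t$. Hence $\er_1(\hat w)\le C(\rho+\ln(2/\delta))/m$ for every $n$, although $\|u\|^2$ can be as large as $\rho^2$.
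\end{Example}

\end{document}
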